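# Tree Covers and Cost Shares: An LP Relaxation for Steiner Forest with Integrality Gap at Most 1.835

Claude

*Autonomous unpublished manuscript*

**Abstract**

Könemann, Leonardi, Schäfer and van Zwam introduced the lifted-cut relaxation for the Steiner forest problem. It strengthens the undirected cut relaxation and certifies the cost shares of the algorithm KLS, but its integrality gap is still 2. The best upper bound published for the bidirected cut relaxation of this problem is $2-1/115000$.

We study the *tree-cover relaxation*, which has one variable for every tree in the graph. We show that it is strictly stronger than the lifted-cut relaxation, that its dual also contains the KLS cost shares, and that its integrality gap is at most $1.835$.

We do not solve this exponentially large program exactly. For rational costs, however, we give a deterministic polynomial-time algorithm that finds a Steiner forest and a feasible dual solution whose values are within a factor of $1.835$. The dual solution recovers a $1/1.835$ fraction of the cost of the forest and charges no coalition more than its own optimum. No cross-monotonic method can give such a guarantee.

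## 1 Introduction

**The Steiner forest problem.** An instance consists of an undirected graph $G=(V,E)$, edge costs $c(e)\ge 0$, and a set $R$ of pairs $(s_1,t_1),\dots,(s_k,t_k)$, each connected in $G$. The ends of the pairs are the *terminals*. We seek a cheapest forest that connects every pair. For $Q\subseteq R$, let $\mathrm{opt}_Q$ be the least cost of connecting the pairs in $Q$.

The primal-dual algorithms of Agrawal, Klein and Ravi [1] and Goemans and Williamson [7] come within a factor of 2 of the undirected cut relaxation. Ahmadi et al. [2] obtained a $(2-10^{-11})$-approximation, which Gupta and Traub [10] improved to $1.994$. These last two guarantees are relative to $\mathrm{opt}_R$ and not to a linear program.

**Cost shares and relaxations.** Regard each pair $i$ as a player who pays a share $\xi_i\ge0$. Write $\xi(Q)=\sum_{i\in Q}\xi_i$. The shares have the *core property* if $\xi(Q)\le \mathrm{opt}_Q$ for all $Q\subseteq R$. A cost sharing method is *cross-monotonic* if no share rises when players are added.

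Könemann, Leonardi and Schäfer [12] gave a cross-monotonic method, KLS, whose shares sum to at most the optimum and cover half the cost of its forest. With van Zwam [13], they proved that these shares come from a feasible dual solution of the *lifted-cut relaxation*, and that this relaxation is strictly stronger than the undirected cut relaxation. They also showed that its gap tends to 2 on complete graphs, and that no cross-monotonic method can guarantee a constant fraction of the cost larger than one half.

Relaxations with a gap below 2 are recent. Byrka, Grandoni and Traub [5] proposed a bidirected cut relaxation, Forest-BCR. Lu and An [15] bounded its gap by $2-10^{-80}$. Alimi, Byrka and Łukasiewicz [3] independently obtained $2-1/115000$, with polynomial-time rounding. To our knowledge this is the best previous guarantee against an efficiently computable LP bound for general instances. For the special case of Steiner trees, the bidirected cut relaxation has gap at most $1.898$ [16], and better bounds are known for programs with variables for small groups of terminals [4, 14].

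**Our contribution:** We consider the program that covers the pairs fractionally by trees. Let $\mathrm{opt}_{TC}$ be its value and $\mathrm{opt}_{LC}$ the value of the lifted-cut relaxation.

**Theorem 1.** *Every Steiner forest instance satisfies*
$$\mathrm{opt}_{LC}\le \mathrm{opt}_{TC}\le \mathrm{opt}_R\le 1.835\cdot\mathrm{opt}_{TC},$$
*and the first inequality is strict on some instances. The cost shares of KLS are feasible for the dual of the tree-cover relaxation.*

The relaxation has exponentially many variables, and we do not know how to solve it exactly. The guarantee is nevertheless attained efficiently, together with a certificate.

**Theorem 2.** *There is a deterministic polynomial-time algorithm that, given an instance with rational costs, computes a feasible forest $F$ and a feasible solution $\xi$ of the dual of the tree-cover relaxation with $c(F)\le1.835\cdot\xi(R)$. In particular, $\xi$ has the core property.*

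Thus the barrier of 2 for cross-monotonic methods [13] does not apply to efficiently computable shares with the core property. The factor $1.835$ also improves on the approximation ratio of [10]. The degree of the polynomial is a very large constant. Our relaxation is at least as strong as Forest-BCR, as one sees by directing every tree towards one of its vertices, so our results give no new bound for Forest-BCR.

The rounding buys a random family of trees and completes it by moat growing. Sampling trees from an LP solution follows [4], and our bound on the completion is a variant of lemmas in [3, 10, 15]. The difficult case is two moats that only need to reach each other. These are the autarkic pairs of [2, 10].

We treat this case with two devices. First, we join two such moats before they touch, at a time that leaves part of every relevant tree unspent. Second, we sample trees exclusively when they have the same last-connected pair. Growth rules that depend on the LP solution appear in [3], and last-connected pairs are used in [3, 15].

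To compute the shares we pass to a weaker program, in which a tree may pay a penalty instead of connecting a short pair. The penalty resembles the terminal variables of the lifted-cut relaxation. We separate the dual of this program approximately by a dynamic program over weight scales.

**Organization of the paper:** Section 2 defines and compares the two relaxations in Theorem 1. Section 3 introduces the weaker program, and Section 4 rounds it and completes the proof of Theorem 1. Section 5 proves Theorem 2.

## 2 Linear programs and cost shares for Steiner forests

Let $\mathrm{dist}$ denote shortest-path distance in $G$, and let $d_i=\mathrm{dist}(s_i,t_i)$. For $S\subseteq V$, the set $\delta(S)$ consists of the edges with exactly one end in $S$.

**The lifted-cut relaxation.** We recall the program of [13]. Make the terminals distinct by attaching zero-cost copies of vertices, and rank the pairs by increasing $d_i$. There are non-negative variables $x_e$ for the edges and $x_w$ for the terminals. The objective is to minimize
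$$\sum_e c(e)x_e+\sum_i \tfrac{d_i}{2}(x_{s_i}+x_{t_i}).$$
Every set $S$ that contains a terminal gives one constraint.

- If $S$ separates a pair, let $i$ be the highest-ranked such pair and $w$ its end in $S$. The constraint is $x(\delta(S))+x_w\ge1$.
- Otherwise let $i$ be the highest-ranked pair inside $S$. The constraint is $x(\delta(S))+x_{s_i}+x_{t_i}\ge1$.

In both cases pair $i$ is *responsible* for $S$.

**The tree-cover relaxation.** For a tree $T$ in $G$, let $R(T)$ be the set of pairs with both ends in $T$. The relaxation and its dual are
$$\min\Big\{\sum_T c(T)x_T:\ \sum_{T:\,i\in R(T)}x_T\ge1\ \ \forall i\in R,\ \ x\ge0\Big\},\tag{TC-P}$$
$$\max\big\{\xi(R):\ \xi(R(T))\le c(T)\ \ \forall T,\ \ \xi\ge0\big\}.\tag{TC-D}$$
The components of a feasible forest solve (TC-P), so $\mathrm{opt}_{TC}\le\mathrm{opt}_R$.

A vector $\xi\ge0$ is feasible for (TC-D) exactly when it has the core property. In one direction, sum the constraints over the trees of an optimal forest for $Q$. In the other, use $\mathrm{opt}_{R(T)}\le c(T)$.

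**Lemma 1.** *We have $\mathrm{opt}_{LC}\le\mathrm{opt}_{TC}$, and the KLS shares are feasible for (TC-D).*

*Proof.* We apply the construction of [13, Lemma 1] to each tree $T$ with $R(T)\neq\emptyset$. Let $j$ be the highest-ranked pair in $R(T)$, and let $P$ be its path in $T$. The vector $y^T$ is $1/2$ on the edges of $P$ and on $s_j,t_j$, is $1$ on the other edges of $T$, and is $0$ elsewhere. Its cost is $c(T)-c(P)/2+d_j/2\le c(T)$.

Suppose that $i\in R(T)$ is responsible for $S$. If $i=j$, then $y^T$ clearly satisfies the constraint of $S$. If $i\ne j$, then $S$ does not separate pair $j$, while $T$ has an edge in $\delta(S)$. So $\delta(S)$ contains two edges of $P$ or an edge of $T$ outside $P$, and again the constraint holds. Hence $\sum_T x_Ty^T$ is feasible for the lifted-cut relaxation whenever $x$ is feasible for (TC-P).

KLS is cross-monotonic, and its shares for a player set $Q$ sum to at most $\mathrm{opt}_Q$ [12]. Its shares for $R$ therefore have the core property. ∎

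## 3 A relaxation with levels

From now on we assume that $G$ is connected, that all costs are positive, and that $s_i\ne t_i$. This is achieved by treating components separately, contracting zero-cost edges, and giving trivial pairs the share $0$. A vertex may be an end of several pairs. Fix $\varepsilon=10^{-6}$.

**Clusters and links.** For a terminal $v$, let $D_v$ be the largest $d_i$ among the pairs with an end at $v$. Two terminals $u,v$ are *close* if
$$\mathrm{dist}(u,v)\le\varepsilon\min\{D_u,D_v\}.$$
The components of the closeness graph are the *clusters*. (A similar comparison of distances with the longest demand underlies the potential of [8].) For a cluster $C$, let $D_C=\max_{v\in C}D_v$, and choose a terminal attaining the maximum as the *head* of $C$.

Take a minimum spanning forest of the closeness graph with respect to $\mathrm{dist}$, and root its trees at the heads. Its edges are the *links*. Set $\pi_v=\varepsilon D_C$ if $v$ is the head of $C$. Otherwise let $\pi_v$ be the length of the link from $v$ to its parent. In both cases $0<\pi_v\le\varepsilon D_v$. No link of $C$ is longer than $\varepsilon D_C$.

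A pair is *external* if its ends lie in different clusters, which we call its *end clusters*. A *connection* is a link or an external pair. A subgraph that joins the two ends of every connection contains a feasible forest.

**Columns and requests.** A *column* is a tree $T$ together with a *level* $\ell_T\in\{0\}\cup\{\pi_v\}_v\cup\{d_i\}_i$. The same tree may occur with several levels. A column *meets* a vertex set if its tree contains a vertex of the set. There are two kinds of *requests*.

- Each terminal $v$ is a request with *threshold* $\pi_v$. A column serves it if $v\in T$ and $\ell_T\ge\pi_v$.
- Each external pair $i$ and each of its end clusters $C$ with $d_i>\varepsilon D_C$ form a request $(i,C)$ with threshold $d_i$. A column serves it if it meets $C$ and, in addition, has level at least $d_i$ or meets the other end cluster.

The relaxation with levels is
$$\min\Big\{\sum_T (c(T)+2\ell_T)\,x_T:\ \sum_{T\text{ serves }r}x_T\ge1\ \text{ for all requests } r,\ \ x\ge0\Big\}.\tag{LV-P}$$
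Its dual (LV-D) has a variable $\alpha_r\ge0$ for each request. It maximizes $\sum_r\alpha_r$, subject to the condition that the requests served by each column have total value at most $c(T)+2\ell_T$.

Request $(i,C)$ is *owned* by pair $i$. Request $v$ is owned by one fixed pair $i$ that has an end at $v$ and satisfies $d_i=D_v$.

**Lemma 2.** *A tree $T$, given the largest level that is at most $\varepsilon c(T)$, serves every request owned by a pair in $R(T)$. Consequently the value of (LV-P) is at most $(1+2\varepsilon)\,\mathrm{opt}_{TC}$.*

*Proof.* Let $i\in R(T)$. If $i$ owns $v$, then $v\in T$ and $\pi_v\le\varepsilon d_i\le\varepsilon c(T)$. If $i$ owns $(i,C)$, then $T$ meets both end clusters of $i$. ∎

## 4 Rounding the relaxation with levels

Set $\theta=2/3$ and $b=1.1682$, so that $\theta+b<1.8349$.

**Theorem 3.** *For every feasible solution $x$ of (LV-P) there is a feasible forest of cost at most $(\theta+b)\sum_T(c(T)+2\ell_T)x_T$. For rational data it can be found deterministically in time polynomial in the size of the instance and of the list of positive entries of $x$.*

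We may assume $x_T\le1$. The *weight* of a family $A$ of columns is $x(A)=\sum_{T\in A}x_T$.

For each external pair $i$, consider the columns that meet both end clusters. If their weight is at most 1, let $B_i$ consist of all of them. Otherwise let $B_i$ be a subfamily of weight exactly 1, splitting one column into two copies if necessary. For an end cluster $C$ of $i$, put
$$A(i,C)=B_i\cup\{T: T\text{ meets }C,\ \ell_T\ge d_i\}.$$
Then
$$x(A(i,C))\ge1.\tag{1}$$
This is clear if $x(B_i)=1$. Otherwise it follows from request $(i,C)$ when $d_i>\varepsilon D_C$, and from the request of the head of $C$ when $d_i\le \varepsilon D_C$.

### 4.1 Growing moats

We run a deterministic process over time $\tau\ge0$. It maintains a partition of $V$ into *moats*, initially singletons. A connection is *separated* if its ends lie in different moats.

- A moat is *active* if it contains exactly one end of some connection.
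- A moat is *split* if it contains exactly one end of some link. A moat that is not split contains every cluster that it meets.
- The separated connections form a graph on the active moats. Its components are the *groups*.
- A *couple* is a group of two moats, neither of which is split.

Each edge has a *reduced cost* $c^\tau(e)$, initially $c(e)$. It decreases at a rate equal to the number of active moats $X$ with $e\in\delta(X)$. The *gap* $g_i$ of a separated external pair is the distance between its two moats under $c^\tau$, in the graph with all moats contracted.

For a couple $\mathcal G$, let $M_{\mathcal G}$ be the family of columns that meet both its moats, and set
$$h=\min\{1,x(M_{\mathcal G})\},\qquad w_0=e^{-\theta(1-h)}.$$
Fix a multiple $w=w_{\mathcal G}$ of $10^{-4}$ with $w_0-2\cdot10^{-4}\le w\le w_0$. Every external pair has a *reserve* $\rho_i$, initially $0$. While pair $i$ joins the two moats of a couple $\mathcal G$, its reserve grows at rate $w_{\mathcal G}/2$. At other times it is constant.

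Moats are merged, two at a time, by the following rules.

- **(M1)** If an edge between two moats has reduced cost $0$, merge them and record the edge.
- **(M2)** If a separated external pair has $g_i\le\rho_i$, merge its two moats and record a path attaining $g_i$. Other moats on this path are not merged.

Time advances only when neither rule applies, and the process ends when no moat is active. Reduced costs stay non-negative. The state at time $\tau$ is the state after all merges at that time.

Let $r_i$ be the time at which the external pair $i$ ceases to be separated. Order these pairs by $r_i$, breaking ties by index. The *leader* of a group is the latest separated external pair in it, if there is one. A column is *open* at time $\tau$ if $\ell_T>\tau$.

**Lemma 3.** *At time $\tau$, the following hold.*

*(a) If the external pair $i$ is separated, every column of level at least $d_i$ is open.*

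*(b) Every split moat is met by open columns of weight at least 1.*

*Proof.* The two ends of a separated connection have been in distinct active moats since time $0$. The reduced cost of a shortest path between them has therefore dropped by at least $2\tau$. So their distance is positive and at least $2\tau$, and hence exceeds $\tau$. This proves (a).

Let $X$ contain exactly one end of a link of cluster $C$. If $X$ contains the child end $v$ of some separated link, then $\pi_v>\tau$. Otherwise $X\cap C$ is closed under taking parents and contains the head $v$, and again $\pi_v>\tau$. The columns serving request $v$ prove (b). ∎

### 4.2 Sampling columns

Suppose that a column $T$ lies in some family $B_i$. Let $i(T)$ be the latest such pair, and put $r_T=r_{i(T)}$. For all other columns put $r_T=0$.

The *strata* are the families $Z_i=\{T:i(T)=i\}\subseteq B_i$, together with a singleton for each remaining column. Every stratum has weight at most 1. Independently for each stratum we choose at most one column, taking $T$ with probability $\theta x_T$. Let $H$ be the union of the chosen trees.

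Let $\chi(A)$ be the indicator that no column of $A$ is chosen. If $Z\subseteq A$ lies within one stratum, then
$$\mathbf E\,\chi(A)\le(1-\theta x(Z))\,e^{-\theta(x(A)-x(Z))}.\tag{2}$$
This follows from independence and the inequality $1-y-y'\le(1-y)e^{-y'}$ for $y,y'\ge0$. We allow $Z=\emptyset$.

At time $\tau$, contract every moat in the graph $(V,H)$. A *block* is a resulting component that contains an active moat. Let $N(\tau)$ be the number of blocks.

**Lemma 4.** *Given the chosen columns, we can construct a feasible forest of cost at most*
$$c(H)+\int_0^\infty\Big(2N(\tau)+\sum_{\text{couples }\mathcal G}\frac{w_{\mathcal G}}2\,\chi(M_{\mathcal G})\Big)\,d\tau.$$

*Proof.* Start with $(V,H)$ and go through the merges in order. If the two moats are already in one component, do nothing. Otherwise go through the recorded edges and add each one that joins two different components. By induction, every moat lies in one component from the time it is formed. Let $\tau_e$ be the time at which an edge $e$ is added.

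Next delete added edges, one at a time, as long as the ends of every connection remain joined. Let $F'$ be the set of surviving added edges. We return a spanning forest of $H\cup F'$. For $e\in F'$, write $c(e)$ as $c^{\tau_e}(e)$ plus the reduction of $e$ up to time $\tau_e$. We bound the two parts separately.

Only merges of type (M2) contribute to $\sum_{e\in F'} c^{\tau_e}(e)$. The merge for pair $i$ contributes at most $\rho_i(r_i)$. It contributes nothing if a chosen column meets both moats. So if it does contribute, then $\chi(M_{\mathcal G})=1$ for every couple $\mathcal G$ in which $\rho_i$ grew. A couple at a given time is charged only by the merge that unites its two moats. These contributions are therefore covered by the last term of the bound.

Now fix a time $\tau$, and consider the components of $H$ together with all edges added up to time $\tau$, before any deletion. The edges of $F'$ with $\tau_e>\tau$ form a forest on these components. The edge at a leaf of this forest is needed by some connection, which then has exactly one end in the leaf. So every leaf contains an active moat.

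It follows that the degrees of the components containing active moats sum to at most twice the number of these components, and hence to at most $2N(\tau)$. This sum bounds the total rate at which the edges of $F'$ with $\tau_e>\tau$ are reduced. Integrating over $\tau$ finishes the proof. ∎

### 4.3 Charging to the columns

A column $T$ *pays for* an active moat $X$ at time $\tau$ if it meets $X$ and one of the following holds:

- $T$ is open;
- $\tau<r_T$ and $T$ has an edge in $\delta(X)$.

Let $m(X)$ be the weight of the columns paying for $X$, and let $m(\mathcal G)=\sum_{X\in\mathcal G}m(X)$.

Suppose that $X$ is not split and contains an end cluster $C$ of a separated pair $i$. Then every column of $A(i,C)$ pays for $X$. For columns of level at least $d_i$ this is Lemma 3(a). A column of $B_i$ meets the other end cluster, which is disjoint from $X$, and has $r_T\ge r_i>\tau$. With (1) and Lemma 3(b), we obtain $m(X)\ge1$ for every active moat.

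For a couple $\mathcal G$ with leader $i$, put $z_{\mathcal G}=x(Z_i)$. The next lemma shows what rule (M2) gains: the columns can afford an extra payment to each couple.

**Lemma 5.** *We have*
$$\int_0^\infty\Big(\sum_{\text{groups }\mathcal G}m(\mathcal G)+\sum_{\text{couples }\mathcal G}\frac{w_{\mathcal G}z_{\mathcal G}}2\Big)\,d\tau\le\sum_T\big(c(T)+\tfrac32\ell_T\big)x_T.$$

*Proof.* We bound the coefficient of $x_T$ on the left. Column $T$ pays only before time $e_T=\max\{r_T,\ell_T\}$. Each moat it pays for reduces one of its edges at rate 1, unless $T$ is open and lies inside that moat. Its coefficient in the first sum therefore integrates to at most
$$c(T)-c^{e_T}(T)+\ell_T.$$

Column $T$ occurs in the second sum only if $T\in Z_i$ for some $i$. Its coefficient there integrates to at most $\rho_i(r_i)$. If $r_i<\ell_T$, then $\rho_i(r_i)\le r_i/2\le\ell_T/2$, and we are done.

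Otherwise $e_T=r_i$, and we may assume $\rho_i(r_i)>0$. Pair $i$ has then belonged to a couple. From that time until $r_i$, its two moats contain its two end clusters, and $T$ meets both. Since (M2) does not apply, we have $c^\tau(T)\ge g_i(\tau)>\rho_i(\tau)$ for $\tau$ just below $r_i$. By continuity, $\rho_i(r_i)\le c^{e_T}(T)$. ∎

Let $o(\tau)$ be the number of chosen columns that are open at time $\tau$.

**Lemma 6.** *At each time $\tau$ we can define, for every group $\mathcal G$, a linear combination $n_{\mathcal G}$ of $O(|V|)$ indicators $\chi(A)$ such that*
$$N(\tau)\le o(\tau)+\sum_{\mathcal G}n_{\mathcal G}.$$
*If $\mathcal G$ is not a couple, then $2\,\mathbf E\,n_{\mathcal G}\le b\,m(\mathcal G)$. If $\mathcal G$ is a couple, then*
$$2\,\mathbf E\,n_{\mathcal G}+\frac{w_{\mathcal G}}2\,\mathbf E\,\chi(M_{\mathcal G})\le b\Big(m(\mathcal G)+\frac{w_{\mathcal G}z_{\mathcal G}}2\Big).$$

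*Proof.* We list the active moats group by group. Groups with later leaders come first, and groups without a leader come last. Within a group we begin with the split moats. If there are none, we begin with the two moats joined by the leader. Each further moat is joined by an external pair to a preceding moat of its group.

At most $o(\tau)$ blocks contain a chosen open column. We *count* each other block at its first active moat in the list. Thus a moat is not counted if it is met by a chosen column that is open or that meets a preceding moat. We use two facts.

(i) *Suppose that $X$ is not split and is joined by pair $j$ to a preceding moat of its group. Let $C\subseteq X$ be the end cluster of $j$. Then every column of $A(j,C)$ is open or meets a preceding moat.* Indeed, a column of $B_j$ meets the other end cluster. Either that cluster lies in the preceding moat, or all moats meeting it are split moats of the same group. The remaining columns of $A(j,C)$ are open by Lemma 3(a).

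(ii) *If $i$ is the leader of $\mathcal G$, every $T\in B_i\setminus Z_i$ meets a moat of a preceding group.* Indeed, pair $i(T)$ is later than $i$, so it is separated and its group precedes $\mathcal G$. Every moat meeting one of its end clusters belongs to that group.

In each of the cases below, $n_{\mathcal G}$ bounds the number of counted moats in $\mathcal G$. For $z\in[0,1]$, write
$$q(z)=e^{-\theta(1-z)},\qquad\varphi(z)=(1-\theta z)\,q(z).$$

*Case 1: $\mathcal G$ has a split moat.* By Lemma 3(b) and (i), each $X\in\mathcal G$ has a family $A_X$ of weight at least 1 such that $X$ is counted only if $\chi(A_X)=1$. Put $n_{\mathcal G}=\sum_X\chi(A_X)$. By (2),
$$2\,\mathbf E\,\chi(A_X)\le2e^{-\theta}<b\le b\,m(X).$$

*Case 2: $\mathcal G$ has at least three moats and none is split.* Let $X_1,X_2,X_3$ be its first three moats. The others are handled as in Case 1. Let $i$ be the leader, with end clusters $C_1\subseteq X_1$ and $C_2\subseteq X_2$. Let pair $j$ join $X_3$ to $X'\in\{X_1,X_2\}$, with end clusters $C_3\subseteq X_3$ and $C'\subseteq X'$.

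Let $Z$ consist of the columns of $Z_i$ that are not open, and let $Z'$ consist of the columns of $Z$ that meet $X_3$. Put $z=x(Z)$ and $z'=x(Z')$. By (i) and (ii), the number of counted moats among $X_1,X_2,X_3$ is at most
$$\chi(A(i,C_1)\setminus Z)+\chi(A(i,C_2))+\chi(A(j,C_3)\cup Z').$$
By (1) and (2), this has expectation at most $q(z)+\varphi(z)+\varphi(z')$.

The columns of $Z\setminus Z'$ pay for $X'$. They are not in $A(j,C')$, since they are not open and do not meet $X_3$. Hence
$$m(X_1)+m(X_2)+m(X_3)\ge3+z-z'.$$
The derivative of $\varphi$ is at least $-\theta^2$ on $[0,1]$, and $(3-2u)e^u\le2e^{1/2}$ for all real $u$. Therefore
$$
\begin{aligned}
2\big(q(z)+\varphi(z)+\varphi(z')\big)&\le2(3-2\theta z)q(z)+2\theta^2(z-z')\\
&\le4e^{-1/6}+\tfrac89(z-z')\le b\,(3+z-z').
\end{aligned}
$$

*Case 3: $\mathcal G=\{X_1,X_2\}$ is a couple.* Let $i,C_1,C_2$ be as in Case 2. Now put $Z=Z_i$ and $z=z_{\mathcal G}$, and abbreviate $q=q(z)$. Let $A_1=A(i,C_1)\setminus Z$ and $A_2=A(i,C_2)\setminus Z$.

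By (ii) and Lemma 3(a), every column in $A_1\cup A_2$ is open or meets a preceding group. A chosen column of $Z$ puts $X_1$ and $X_2$ in the same block. We may therefore take
$$n_{\mathcal G}=\chi(Z\cup A_1)+\chi(Z\cup A_2)+(1-\chi(Z))\,\chi(A_1\cup A_2).$$
The families $A(i,C_1)$ and $A(i,C_2)$ have weight at least 1 each, and their intersection lies in $M_{\mathcal G}$. So $x(A_1\cup A_2)\ge2-h-z$. Since $Z$ is a whole stratum, the two factors in the last term are independent. By (2),
$$\mathbf E\,n_{\mathcal G}\le2(1-\theta z)q+\theta z\,q\,w_0.$$
Also $Z\subseteq M_{\mathcal G}$, so
$$\mathbf E\,\chi(M_{\mathcal G})\le(1-\theta z)e^{-\theta(h-z)}=(1-\theta z)\,q/w_0.$$
As $w\le w_0$ and $m(\mathcal G)\ge2$, it suffices to prove
$$q\Big(\tfrac94(1-\theta z)+\theta zw_0\Big)\le b\Big(1+\frac{wz}4\Big).\tag{3}$$

Let $b_0=1.1681$. Since $w_0-w\le2\cdot10^{-4}$, the right side of (3) is at least $b_0(1+w_0z/4)$. With this replacement both sides are affine in $w_0\le 1$. The left side has the larger slope, because $\theta q\ge\theta e^{-\theta}>0.34>b_0/4$. So we may set $w_0=1$, and it remains to check that
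$$f(z):=\frac{10}3\,e^{-2(1-z)/3}\,\frac{2.7-z}{4+z}\le b_0\qquad(0\le z\le1).$$
The derivative of $\ln f$ has the sign of $0.75-1.3z-z^2$. Thus $f$ is largest at $z=(\sqrt{469}-13)/20=0.43282\ldots$, where its value is less than $1.16808$. ∎

*Proof of Theorem 3.* We have
$$\mathbf E\,c(H)\le\theta\sum_Tc(T)x_T,\qquad \mathbf E\int_0^\infty o(\tau)\,d\tau=\theta\sum_T\ell_Tx_T.$$
By Lemmas 4, 6 and 5, the expected cost of the forest is at most
$$\theta\sum_T(c(T)+2\ell_T)x_T+b\sum_T\big(c(T)+\tfrac32\ell_T\big)x_T,$$
which is at most the claimed bound.

The growth process has fewer than $|V|$ merges, and all rates are constant between them. The reduced cost of a path decreases at an integer rate of at most $2|V|$. We find the next merge of type (M2) by computing a shortest walk for each such rate. Reserve rates are multiples of $10^{-4}/2$, so all event times have polynomial encoding length.

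Finally, bound $c(H)$ by the total cost of the chosen trees, and $N(\tau)$ as in Lemma 6. The bound of Lemma 4 then becomes a linear combination of polynomially many indicators $\chi(A)$ and a constant. Its conditional expectations are products over strata and can be computed exactly. We fix the choices one stratum at a time without increasing this expectation. ∎

*Proof of Theorem 1.* Lemma 2 and Theorem 3 give
$$\mathrm{opt}_R\le1.8349\,(1+2\varepsilon)\,\mathrm{opt}_{TC}\le1.835\,\mathrm{opt}_{TC}.$$
For strictness, take the unit-cost complete graph on $n$ vertices, with one vertex paired with all the others. Here $\mathrm{opt}_R=n-1$ and $\mathrm{opt}_{LC}=n/2$ [13, Lemma 4]. For $n\ge13$ we get $\mathrm{opt}_{TC}\ge(n-1)/1.835>n/2$. The remaining claims were proved in Section 2. ∎

## 5 Computing the cost shares

To separate over (LV-D), we look for a tree whose vertex weight is large compared with its cost. We first solve a problem of this kind in which the algorithm may stop as soon as it finds a very profitable tree.

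### 5.1 Finding profitable trees

Let $\omega\ge0$ be rational vertex weights, and let $\omega(P)$ be the total weight of the vertices of a tree $P$. Fix the constants
$$\beta=1+2\varepsilon,\qquad\Delta=12/\varepsilon^3,\qquad k_0=2/\varepsilon^2.$$
Call $P$ *overweight* if, for some $\mu>0$, its vertices of weight at most $\mu$ have total weight more than $(1+\varepsilon)c(P)+\Delta\mu$. This can be tested in polynomial time.

**Lemma 7.** *Given $\omega$ and a non-empty set $S_0$ of at most $k_0$ vertices, we can find in polynomial time either an overweight tree or a tree $P\supseteq S_0$ such that*
$$\beta c(P)-\omega(P)\le\beta c(T)-(1-3\varepsilon)\,\omega(T)\qquad\text{for all trees }T\supseteq S_0.$$

*Proof.* The algorithm tests every tree that it forms or cuts off, and stops if the tree is overweight. Assume that this never happens. The algorithm will produce a list of trees containing $S_0$ and return the best one. So it suffices to show, for a fixed $T\supseteq S_0$, that some tree on the list satisfies the inequality. Put
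$$\Gamma=\Delta+1+\beta\Delta/\varepsilon,\qquad\Lambda=4\Gamma/\varepsilon,\qquad p=1/\varepsilon.$$

*Weight bands.* We use a standard shifting argument; see [14] for a related use. Divide the positive weights into the classes $(\Lambda^r,\Lambda^{r+1}]$, $r\in\mathbb Z$, and ignore the classes in one residue class of $r$ modulo $p$. We try all $p$ residues. One of them loses at most $\varepsilon\omega(T)$ on $T$, and we analyze that one.

The remaining positive weights fall into non-empty *bands* $(\lambda_j,\mu_j]$, $1\le j\le J\le|V|$, with
$$\mu_j=\Lambda^{p-1}\lambda_j,\qquad\mu_{j-1}\le\lambda_j/\Lambda,\qquad\mu_0=0.$$
Let $\omega_j$ be the restriction of $\omega$ to the first $j$ bands, and define
$$f_j(P)=\beta c(P)-\omega_j(P),\qquad \hat f_j(P)=\beta c(P)-(1-\varepsilon)\,\omega_j(P).$$
Every tree formed by the algorithm satisfies
$$f_j(P)\ge\varepsilon c(P)-\Delta\mu_j.\tag{4}$$
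Also, if a tree $T'$ is the union of edge-disjoint subtrees $T_1,\dots,T_r$, then
$$\sum_a\hat f_j(T_a)\le\hat f_j(T').\tag{5}$$

*Gluing two trees.* Let trees $A$ and $B$ share a vertex, and let $v\in B$. We construct a tree $A'$ containing $v$ and all vertices of $A$, with
$$f_j(A')\le f_j(A)+f_j(B)+\Gamma\mu_j.\tag{6}$$
The difficulty is that $A$ and $B$ may share vertices of large total weight.

Root $B$ at $v$. A *branch* at a vertex $y$ consists of $y$, an edge to one of its children, and everything below that edge. Let $L=\Delta\mu_j/\varepsilon$. While some branch of cost at least $L$ can be cut off so that $B$ still meets $A$, cut it off, keeping its top vertex. By (4) such a branch has $f_j\ge0$, so $f_j(B)$ does not increase.

Now let $y$ be the lowest common ancestor of the vertices that $B$ shares with $A$. If $y\notin A$, two branches at $y$ meet $A$. Neither was cut off, so each costs less than $L$. In all cases $y$ is within distance $L$ of $A$.

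Cut off everything below $y$. By (4), this increases $f_j(B)$ by at most $\Delta\mu_j$. The trees now share at most the vertex $y$. Join them by a path of cost at most $L$ and take a spanning tree. This loses at most $\beta L+\mu_j$ more, which proves (6).

*The dynamic program.* For $j=0,\dots,J$ and all vertices $u,v$, possibly equal, we compute a tree $P_j(u,v)$ containing $u$ and $v$ such that
$$f_j(P_j(u,v))\le\hat f_j(T')\qquad\text{for all trees }T'\ni u,v.\tag{7}$$
For $j=0$ we take shortest paths.

Given the trees $P_j$ and a non-empty set $S$ of bounded size, we can also compute a tree $Q_j(S)\supseteq S$ with
$$f_j(Q_j(S))\le\hat f_j(T')+2\max\{|S|-2,0\}\,\Gamma\mu_j\qquad\text{for all trees }T'\supseteq S.\tag{8}$$
For $|S|\le2$ this is (7). For larger $S$, enumerate the abstract trees on $S$ and at most $|S|-2$ further vertices. For each one, glue the trees $P_j(u,v)$ of its edges in a connected order, and keep the best result.

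To verify (8), split the minimal subtree of $T'$ spanning $S$ at the vertices of $S$ and at its branching vertices. This gives at most $2|S|-3$ paths. Assign each remaining part of $T'$ to a path from which it hangs. Now (5), (6) and (7) give (8).

We next compute $P_j$ from $Q_{j-1}$. Let $K=\lceil2\Gamma\Lambda^{p-1}/\varepsilon\rceil$. Let $U(u,v)$ minimize $f_j$ among the trees $Q_{j-1}(\{u,v\}\cup S)$, where $S$ ranges over sets of at most $2K$ vertices of band $j$. Define
$$\mathrm{len}(u,v)=f_j(U(u,v))+\Gamma\mu_j.$$
These lengths are non-negative by (4). Since $2\Gamma\mu_{j-1}\le\varepsilon\lambda_j/2$, inequality (8) gives
$$\mathrm{len}(u,v)\le\hat f_{j-1}(T')-(1-\varepsilon/2)\,\omega(S)+\Gamma\mu_j\tag{9}$$
for every such set $S$ and every tree $T'\supseteq\{u,v\}\cup S$.

In the complete graph with loops and these lengths, find a shortest $u,v$-walk with at least one edge. Glue the trees $U$ along the walk to obtain $P_j(u,v)$. By (6), $f_j(P_j(u,v))$ is at most the length of the walk minus $\Gamma\mu_j$.

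To prove (7), let $T'\ni u,v$ contain $n'$ vertices of band $j$, of total weight $W\ge n'\lambda_j$. Split $T'$ into $r\le1+n'/K$ edge-disjoint subtrees, and assign each of these $n'$ vertices to one subtree containing it, with at most $2K$ assigned to any subtree. This is done as follows. Root $T'$. While more than $2K$ band vertices are unassigned, take a lowest vertex $y$ whose subtree contains at least $K$ of them. Collect $y$ and branches at $y$ until they contain between $K$ and $2K$ unassigned band vertices. Assign these vertices and cut off the collected branches.

The $u,v$-path of $T'$ runs through a sequence of distinct subtrees, and their entry and exit vertices give a $u,v$-walk. If $u=v$, use a loop and one subtree containing $u$. Apply (9) to each subtree on the walk, with $S$ the set assigned to it. For every other subtree, the right side of (9) is non-negative, because it bounds the length of a loop. Summing over all subtrees and using (5), we get
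$$f_j(P_j(u,v))\le\hat f_{j-1}(T')-(1-\varepsilon/2)W+\frac{n'}K\,\Gamma\mu_j.$$
The last term is at most $\varepsilon n'\lambda_j/2\le\varepsilon W/2$. This proves (7).

*The final list.* We list $Q_j(S_0\cup S)$ for all $j$ and all sets $S$ of at most $2k_0\Gamma\Lambda^{p-1}/\varepsilon$ vertices.

For our fixed tree $T$, let $j\ge0$ be the largest index with $2k_0\Gamma\mu_j\le\varepsilon\omega(T)$. Let $S$ be the set of vertices of $T$ in bands above $j$. Each of them has weight greater than
$$\lambda_{j+1}>\frac{\varepsilon\omega(T)}{2k_0\Gamma\Lambda^{p-1}},$$
so $P=Q_j(S_0\cup S)$ is on the list. Also $2|S|\Gamma\mu_j\le\varepsilon\omega(S)/2$. By (8),
$$
\begin{aligned}
\beta c(P)-\omega(P)&\le f_j(P)-\omega(S)\\
&\le\hat f_j(T)+\varepsilon\omega(T)-(1-\varepsilon/2)\,\omega(S)\\
&\le\beta c(T)-(1-\varepsilon)\,\omega_J(T)+\varepsilon\omega(T).
\end{aligned}
$$
Since $\omega_J(T)\ge(1-\varepsilon)\omega(T)$, the required inequality follows. All enumerated sets have bounded size, so the running time is polynomial. ∎

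### 5.2 Approximate separation

Given $\alpha\ge0$, let $\xi^\alpha_i$ be the total value of the requests owned by pair $i$. Then $\xi^\alpha(R)=\sum_r\alpha_r$. Put $\gamma=(1+4\varepsilon)/(1-3\varepsilon)$.

**Lemma 8.** *Given rational $\alpha\ge0$, we can in polynomial time either find a violated constraint of (LV-D) or conclude that $\xi^\alpha/\gamma$ is feasible for (TC-D).*

*Proof.* Suppose that some tree $T$ has $\xi^\alpha(R(T))>\gamma c(T)$. We show that one of polynomially many calls to Lemma 7 yields a violated constraint. The algorithm makes all these calls and tests the resulting columns.

We use twice the following fact. If a tree $P$ contains $r\ge2$ vertices at pairwise distance more than $\delta$, then $r\le2c(P)/\delta$. It follows by considering an Euler tour of the doubled tree.

Guess the largest level $\ell\le\varepsilon c(T)$. A request is *short* if its threshold is at most $\ell$, and *long* otherwise. As in Lemma 2, every terminal request owned by a pair in $R(T)$ is short.

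*Long requests.* If a pair in $R(T)$ owns a long request, both its ends $v$ have $D_v>\varepsilon c(T)$. Such ends in different clusters are more than $\varepsilon^2c(T)$ apart, so they lie in at most $k_0$ clusters. Guess a set $S_0$ containing one such end from each of these clusters. If there is none, let $S_0$ consist of any one vertex of $T$. Every column containing $S_0$ serves all long requests owned by $R(T)$. Let $\alpha^*$ be their total value.

*Short requests.* We place the short requests on vertices, and let $\omega(v)$ be the total value placed on $v$. A short terminal request $v$ is placed on $v$.

For a cluster $C$, let $a_C$ be the total value of its short requests $(i,C)$. If $a_C>0$, select one of them with probability $\alpha_{(i,C)}/a_C$, and let $v_C$ be the end in $C$ of the selected pair. Place *all* short requests $(i,C)$ on $v_C$.

The expected value of $\omega(T)$ is at least $\xi^\alpha(R(T))-\alpha^*$. This uses only the marginal probabilities. We can therefore make all selections with a single uniform number in $[0,1)$, which leaves at most $2k+1$ outcomes. Guess an outcome with
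$$\omega(T)\ge\xi^\alpha(R(T))-\alpha^*.$$
A column serves every request that is placed on one of its vertices and has threshold at most its level. Now apply Lemma 7 to $\omega$ and $S_0$.

*The call returns an overweight tree $P$.* A single vertex is never overweight, so $\lambda:=\varepsilon c(P)/2$ is positive. Call a vertex *high* if it carries a request of threshold greater than $\lambda$. There are three kinds of high vertices.

1. *Terminals $v$ that are not heads and have $\pi_v>\lambda$.* They satisfy $D_v>\lambda/\varepsilon$, so two of them at distance at most $\lambda$ would be close. The path of links between them would contain the parent link of one of the two, which is longer than $\lambda$. This contradicts the minimality of the spanning forest.
2. *Heads $v$ with $\pi_v>\lambda$.* They lie in different clusters and have $D_v>\lambda/\varepsilon$, so they are more than $\lambda$ apart.
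3. *Vertices $v_C$ carrying a request $(i,C)$ with $d_i>\lambda$.* The selected pair has a request at $C$, so $D_{v_C}>\varepsilon D_C>\varepsilon\lambda$. These vertices lie in different clusters, and hence are more than $\varepsilon^2\lambda$ apart.

Thus $P$ contains at most $4/\varepsilon^3$ vertices of each kind, and at most $\Delta$ high vertices in all.

Let $\mu$ witness that $P$ is overweight. The vertices of $P$ that have weight at most $\mu$ and are not high weigh more than $(1+\varepsilon)c(P)=c(P)+2\lambda$ in total. With the largest level that is at most $\lambda$, the tree $P$ serves all requests placed on them. This column gives a violated constraint.

*The call returns a tree $P\supseteq S_0$ satisfying the inequality of Lemma 7.* With level $\ell$, it serves requests of total value at least $\alpha^*+\omega(P)$. Moreover,
$$
\begin{aligned}
\alpha^*+\omega(P)-c(P)-2\ell&\ge\alpha^*+(1-3\varepsilon)\,\omega(T)-(1+4\varepsilon)\,c(T)\\
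&\ge(1-3\varepsilon)\,\xi^\alpha(R(T))-(1+4\varepsilon)\,c(T)>0.
\end{aligned}
$$
This constraint is violated as well. ∎

*Proof of Theorem 2.* We use the ellipsoid method [9] with approximate separation, in the manner of Carr and Vempala [6]. For a target $Y$, run it on the constraints of (LV-D) together with $\sum_r\alpha_r\ge Y$, using Lemma 8 as the oracle. After polynomially many steps one of two things happens.

- The run *succeeds*: it reaches a point $\alpha\ge0$ with $\sum_r\alpha_r\ge Y$ for which the oracle finds no violated constraint. Then $\xi=\xi^\alpha/\gamma$ is feasible for (TC-D), and $\xi(R)\ge Y/\gamma$.
- The run *fails*: it finds polynomially many columns whose constraints alone exclude the value $Y$. By duality, (LV-P) restricted to these columns has a solution of cost less than $Y$, which we can compute.

The run with $Y=\min_v\pi_v$ succeeds, because (LV-D) has a solution of that value supported on one terminal request. Every run with $Y>\gamma\,\mathrm{opt}_R$ fails. Multiplying $Y$ repeatedly by $1+\varepsilon$, we find in polynomial time a success at some $Y$ and a failure at $(1+\varepsilon)Y$.

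Let $\xi$ come from the success. Apply Theorem 3 to the solution of (LV-P) from the failure. The resulting forest $F$ satisfies
$$c(F)\le1.8349\,(1+\varepsilon)\,Y\le1.8349\,(1+\varepsilon)\,\gamma\,\xi(R)\le1.835\,\xi(R).\qquad∎$$
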